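# LOCAL APPROXIMATION OF DISCOUNTED MARKOV DECISION PROBLEMS BY A SINGLE COMPARISON LEMMA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heinz, Rambau, and Tuchscherer showed that the optimal cost of a discounted Markov decision problem (MDP) at one state lies between two ε-close bounds computed on a neighborhood of that state. The number of states needed is bounded independently of the size of the state space. We give a short, self-contained proof of this theorem with the same radius and the same bounds. It rests on one comparison lemma, proved by inspecting a state where the claim fails most. The lemma identifies the optimum of the linear program, validates both bounds, and estimates their gap.

*Key words and phrases.* Markov Decision Problem, Linear Programming, Local Approximation, Maximum Principle.

## 1. Introduction

The state space of an MDP is often far too large to be enumerated. If only one initial state matters, one can keep the states near it and assign the best or the worst conceivable cost to all others. The structural approximation theorem of Heinz, Rambau, and Tuchscherer [HRT11, Theorem 3.17] says how many states must be kept for the two answers to differ by at most ε. It is the main theorem of their paper and the basis of their column generation method. In this paper we derive it directly from the definitions.

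**1.1. Related Work.** Approximating a dynamic program on a subset of its states goes back to Fox [Fox71]. Whitt [Whi79] obtained lower and upper bounds in this way, within the monotone contraction model of Denardo [Den67]. The linear programming formulation is due to d'Epenoux [d'E63]. A weaker form of the theorem considered here appeared in [HKP+06].

The usual short explanation of locality is that late stages contribute only a geometric tail to the cost, see, e.g., [KS02] and [Bel26, Section 2.1]. Prashant and Easwaran [PE25, Section 4] use it to give distance-dependent error bounds for a different kind of local MDP.

The techniques below are classical. Combining a discrete maximum principle with an explicit comparison function goes back to Gerschgorin [Ger30]. A continuous analogue with an exponential comparison function is [KKKC25, Lemma 6.8]. The exchange of one action in Lemma 3.3 is Howard's policy improvement step [How60].

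**1.2. Our contribution.** Our contribution is the arrangement of the proof. The link between linear programs and MDPs normally rests on a comparison principle, and locality is established by a separate argument. We put the weight $\alpha^{\delta(i)}$ into the comparison principle itself, where $\delta(i)$ is the distance from $i$ to the discarded states. This adds one line to its proof and makes the separate argument unnecessary.

The resulting proof uses no optimality equations, fixed point theorem, stopping times, or induction over neighborhoods. No cited result enters it.

**1.3. Outline of the Paper.** Section 2 fixes the notation. Section 3 defines the bounds and contains the whole proof. Section 4 compares it with the known arguments, and Section 5 concludes.

## 2. Formal Problem Statement

An MDP $M=(\mathbb S,\mathbb A,p,c)$ has a finite or countable state set $\mathbb S$, finite non-empty action sets $\mathbb A(i)$, transition probabilities $p_{ij}(a)$, and stage costs $c_i(a,j)\ge0$. We call $j$ a *successor* of $i$ if $p_{ij}(a)>0$ for some $a\in\mathbb A(i)$. The expected stage costs $c_i(a):=\sum_jp_{ij}(a)c_i(a,j)$ are assumed to have a finite supremum $c_{\max}$, which is automatic for finite $\mathbb S$. We fix a discount factor $\alpha\in[0,1)$ and put $v^\alpha_{\max}:=c_{\max}/(1-\alpha)$.

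All vectors are bounded elements of $\mathbb R^{\mathbb S}$ and are compared componentwise. As in [HRT11], a *policy* $\sigma$ selects an action $\sigma(i)\in\mathbb A(i)$ at each state. Let $P_\sigma$ be its transition matrix and $c_\sigma$ its vector of expected stage costs, and abbreviate

$$T_\sigma x:=c_\sigma+\alpha P_\sigma x .$$

The *value vector* of $\sigma$ is its expected total discounted cost $v^\alpha(\sigma):=\sum_{t\ge0}\alpha^tP_\sigma^tc_\sigma$. Bounding the terms of this series, and splitting off the first one, gives

$$0\le v^\alpha(\sigma)\le v^\alpha_{\max}\qquad\text{and}\qquad v^\alpha(\sigma)=T_\sigma v^\alpha(\sigma).\tag{1}$$

The *optimal value vector* is defined by $v^\alpha_i:=\inf_\sigma v^\alpha_i(\sigma)$. A policy is *optimal* if it attains this infimum at every state.

**Problem 2.1.** For a state $i_0$ and a tolerance $\varepsilon>0$, enclose $v^\alpha_{i_0}$ in an interval of length at most $\varepsilon$, using a number of states bounded independently of $|\mathbb S|$.

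## 3. Local Bounds and Their Gap

We first recall the bounds of [HRT11]. Fix a finite set $S\subseteq\mathbb S$ containing $i_0$. Call a vector $x$ *feasible* if it vanishes outside $S$ and satisfies

$$x_i\le c_i(a)+\alpha\sum_{j\in\mathbb S}p_{ij}(a)x_j\qquad\forall i\in S\ \ \forall a\in\mathbb A(i).\tag{2}$$

Condition (2) says that $x\le T_\sigma x$ on $S$ for every policy $\sigma$. The lower bound comes from either of the linear programs

$$\max\Big\{\sum_{i\in S}x_i : x\text{ feasible}\Big\},\tag{$\mathrm L^\Sigma_S$}$$

$$\max\big\{x_{i_0} : x\text{ feasible}\big\}.\tag{$\mathrm L^{i_0}_S$}$$

**Definition 3.1** (Induced MDP)**.** The MDP $M(S)$ keeps the states in $S$ and their actions. For each state and action, the transitions leaving $S$ are merged into one transition to an additional absorbing state of cost zero. The merged transition carries the conditional mean of the costs it replaces, so $c_i(a)$ is unchanged. The additional state is omitted if no transition leaves $S$.

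A policy for $M(S)$ is a choice of actions on $S$. We extend it arbitrarily when a policy for $M$ is needed. Let $\underline v^\sigma$ be the vector that equals the value vector of $\sigma$ in $M(S)$ on $S$, and zero elsewhere. By (1), applied to $M(S)$,

$$\underline v^\sigma=T_\sigma\underline v^\sigma\ \text{ on }S,\qquad \underline v^\sigma=0\ \text{ outside }S.\tag{3}$$

The upper bound comes from the following linear system, which is system (7) of [HRT11]:

$$\overline v^\sigma=T_\sigma\overline v^\sigma\ \text{ on }S,\qquad \overline v^\sigma=v^\alpha_{\max}\ \text{ outside }S.\tag{4}$$

Let $\delta(i)$ be the least number of steps from a state to a successor that lead from $i$ to a state outside $S$. Thus $\delta=0$ outside $S$, and $\delta(i)=\infty$ if no such path exists. We use the conventions $\alpha^0=1$ and $\alpha^\infty=0$.

**Lemma 3.2** (Comparison)**.** *Let $\sigma$ be a policy and $K\ge0$. Suppose that $x\le T_\sigma x$ and $y\ge T_\sigma y$ on $S$, and that $x\le y+K$ outside $S$. Then*

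$$x_i\le y_i+K\alpha^{\delta(i)}\qquad\text{for all }i\in\mathbb S.$$

*Proof.* Put $e_i:=x_i-y_i-K\alpha^{\delta(i)}$, so that $e\le0$ outside the finite set $S$. If the claim fails, $e$ attains a positive maximum at some $i\in S$. Every successor $j$ of $i$ satisfies $\delta(i)\le\delta(j)+1$, and hence $\alpha^{\delta(i)}\ge\alpha\cdot\alpha^{\delta(j)}$. Subtracting the two hypotheses at $i$, we get

$$e_i\;\le\;\alpha\sum_jp_{ij}(\sigma(i))\,(x_j-y_j)-K\alpha^{\delta(i)}\;\le\;\alpha\sum_jp_{ij}(\sigma(i))\,e_j\;\le\;\alpha e_i .$$

This contradicts $e_i>0$ and $\alpha<1$. □

In particular, the square system (4) has exactly one solution. Indeed, if $z$ solves the homogeneous system, then the lemma with zero costs and $K=0$, applied to the pairs $(z,0)$ and $(0,z)$, gives $z=0$.

The same lemma solves the linear programs.

**Lemma 3.3.** *The MDP $M(S)$ has an optimal policy. For every such policy $\pi$, the vector $\underline v^\pi$ is the componentwise largest feasible vector.*

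*Proof.* By (3) and Lemma 3.2 with $K=0$,

$$x\le\underline v^\sigma\qquad\text{for every feasible }x\text{ and every policy }\sigma.\tag{5}$$

Let $\pi$ be any minimizer of $\sum_{i\in S}\underline v_i^\pi$ among the finitely many policies for $M(S)$. Every optimal policy is such a minimizer. It suffices to show that $\underline v^\pi$ is feasible, since (5) then shows both that it is the largest feasible vector and that $\pi$ is optimal.

Suppose that $\underline v^\pi$ violates (2) for a pair $(i,a)$. Let $\sigma$ arise from $\pi$ by changing the action at $i$ to $a$. Then $\underline v^\pi\ge T_\sigma\underline v^\pi$ on $S$, with strict inequality at $i$. Lemma 3.2 with $K=0$ gives $\underline v^\sigma\le\underline v^\pi$. The two vectors differ, because $\underline v^\sigma$ satisfies (3) with equality at $i$. This contradicts the choice of $\pi$. □

**Definition 3.4** ($r$-neighborhood)**.** The set $S(i_0,r)$ consists of the endpoints of all paths that start at $i_0$ and pass to a successor at most $r$ times.

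**Theorem 3.5** ([HRT11, Theorem 3.17])**.** *Suppose that every state has at most $b$ actions and that every action leads to at most $d$ states with positive probability. For $i_0\in\mathbb S$ and $\varepsilon>0$, let $S=S(i_0,r)$, where*

$$r=\max\Big\{0,\ \Big\lceil\log\Big(\frac{\varepsilon}{v^\alpha_{\max}}\Big)\Big/\log\alpha\Big\rceil-1\Big\},$$

*read as $r=0$ if $\alpha=0$ or $c_{\max}=0$. Then:*

*(i) $|S|\le\max\{(bd)^{r+1},\,r+1\}$.*

*(ii) Let $\underline v$ be the unique optimal solution of $(\mathrm L^\Sigma_S)$ or any optimal solution of $(\mathrm L^{i_0}_S)$. Let $\pi$ be any optimal policy for $M(S)$, and let $\overline v^\pi$ be the unique solution of (4) for $\pi$. Then*

$$\underline v_{i_0}\;\le\; v^\alpha_{i_0}\;\le\;\overline v^\pi_{i_0}\;\le\;\underline v_{i_0}+\varepsilon .$$

*In particular, each of the two bounds is within $\varepsilon$ of $v^\alpha_{i_0}$.*

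*Proof.* (i) A state has at most $bd$ successors, so $|S|\le\sum_{k=0}^r(bd)^k$. This sum equals $r+1$ if $bd=1$ and is less than $(bd)^{r+1}$ if $bd\ge2$.

(ii) By Lemma 3.3, the vector $\underline v^\pi$ is the unique optimal solution of $(\mathrm L^\Sigma_S)$ and is also optimal for $(\mathrm L^{i_0}_S)$. In both cases, therefore, $\underline v_{i_0}=\underline v^\pi_{i_0}$.

Now apply Lemma 3.2 to the three rows below. Its hypotheses on $S$ hold by (1), (3), (4), and the feasibility of $\underline v^\pi$.

| policy | $x$ | $y$ | $K$ | hypothesis outside $S$ |
|---|---|---|---|---|
| any $\sigma$ | $\underline v^\pi$ | $v^\alpha(\sigma)$ | $0$ | $0\le v^\alpha(\sigma)$ |
| $\pi$ | $v^\alpha(\pi)$ | $\overline v^\pi$ | $0$ | $v^\alpha(\pi)\le v^\alpha_{\max}$ |
| $\pi$ | $\overline v^\pi$ | $\underline v^\pi$ | $v^\alpha_{\max}$ | $v^\alpha_{\max}\le 0+v^\alpha_{\max}$ |

Taking the infimum over $\sigma$ in the first row, we obtain for every state $i$:

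$$\underline v^\pi_i\;\le\;v^\alpha_i\;\le\;v^\alpha_i(\pi)\;\le\;\overline v^\pi_i\;\le\;\underline v^\pi_i+\alpha^{\delta(i)}v^\alpha_{\max}.\tag{6}$$

Finally, $\delta(i_0)\ge r+1$ by the definition of $S$, and $\alpha^{r+1}v^\alpha_{\max}\le\varepsilon$ by the choice of $r$. □

A second upper bound in [HRT11] is the optimal value $\overline v_{i_0}$ of the linear program $(\mathrm U^{i_0}_S)$, which maximizes $x_{i_0}$ subject to (2) and $x=v^\alpha_{\max}$ outside $S$.

**Corollary 3.6** ([HRT11, Corollary 3.18])**.** *In the setting of Theorem 3.5, we have $v^\alpha_{i_0}\le\overline v_{i_0}\le\underline v_{i_0}+\varepsilon$.*

*Proof.* Repeat the proof of Lemma 3.3 with the value $v^\alpha_{\max}$ outside $S$ and with the vectors $\overline v^\sigma$ in place of $\underline v^\sigma$. For a policy $\rho$ minimizing $\sum_{i\in S}\overline v^\rho_i$, it shows that $\overline v^\rho$ is the largest vector satisfying the constraints of $(\mathrm U^{i_0}_S)$, and that $\overline v^\rho\le\overline v^\pi$. The second row of the table is valid for every policy. Hence $v^\alpha_{i_0}\le v^\alpha_{i_0}(\rho)\le\overline v^\rho_{i_0}=\overline v_{i_0}\le\overline v^\pi_{i_0}\le\underline v_{i_0}+\varepsilon$. □

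**Remark 3.7.** The derivation of (6) does not use the shape of $S$. It holds for every finite set of states, including those produced by column generation. The proof also covers the extension to countably infinite state spaces with bounded costs noted in [HRT11], since it never needs an optimal policy for $M$.

## 4. Comparison

The proof in [HRT11] imports the optimality equations and the linear programming characterization of the optimal value vector (Theorems 3.1 and 3.3 there). It transfers them to $M(S)$ (Theorem 3.6) and validates the bounds through auxiliary linear programs (Lemmas 3.4 and 3.8, Theorem 3.11). It then estimates the gap by a reverse induction over the neighborhoods. Lemmas 3.2 and 3.3 above replace all of these steps, including the two imported theorems.

The shortest alternative we know adapts the geometric tail argument from Section 1.1. If $\tau$ is the first time the process controlled by $\pi$ leaves $S$, one shows that

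$$\overline v^\pi_{i_0}-\underline v^\pi_{i_0}=v^\alpha_{\max}\,\mathbb E[\alpha^\tau]\qquad\text{and}\qquad\tau\ge r+1 .$$

This avoids the induction, but a full proof of Theorem 3.5 along these lines has three parts:

1. identifying the solutions of (3) and (4) with expected costs of a stopped process;
2. comparing the stopped and unstopped costs along trajectories;
3. showing that the linear programs compute the optimal value of $M(S)$.

The third part is usually quoted from the general theory. A direct proof of it is Lemma 3.3 together with the case $K=0$ of Lemma 3.2. Our proof consists of this third part alone, with the term $K\alpha^{\delta(i)}$ added. The other two parts reduce to the three substitutions in the table.

## 5. Conclusion

We have proved the local approximation theorem of Heinz, Rambau, and Tuchscherer at full strength: for both linear programs, for every optimal policy of the induced MDP, and with the original radius. Apart from one exchange of actions and the count of states, the proof uses two facts. An average is at most the largest of its terms, and one transition reduces the distance to the discarded states by at most one.
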